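\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\SOC}[1]{{\mathcal{K}^{#1}}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\ri}{\mathrm{ri}\,}
\newcommand{\lin}{\mathrm{lin}\,}
\newcommand{\spn}{\mathrm{span}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ray}{\mathrm{h}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\Face}{\mathsf{Face}}
\newcommand{\Relax}{\mathsf{Relax}}

\title{The Output-Sensitive Complexity of\\ Second Order Cone Feasibility}
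\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second order cone feasibility problem is strongly feasible, weakly feasible, weakly infeasible or strongly infeasible, and each status has a finite certificate. We determine the cost of finding the status and the certificate, in the bit model and without regularity assumptions, in terms of the length $S$ of the problem together with its shortest certificate. The certificate may lie in any real number field, and the field is not known in advance. Given a bound on $S$, the status can be decided in polynomial time. The same method approximates optimal values, attained or not, in time polynomial in the size of a regularization of the problem. With no bound given, a certificate can be computed in time $S^{O(\log S)}$. We prove that this exponent is optimal: under the exponential time hypothesis, no algorithm computes a certificate, or an exact feasible point, in time $S^{o(\log S)}$.
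\end{abstract}

\section{Introduction}
The complexity theory of second order cone programming (SOCP) is mostly a theory of well-posed problems. This paper is about what can be computed when nothing of the kind is assumed. We consider the problem
\begin{equation*}
\text{find } x\in K\cap(L+c), \tag{$\mathcal F$}
\end{equation*}
written $(K,L,c)$, where $K\subseteq\R^n$ is a product of $m$ Lorentz cones, $L$ is a subspace and $c\in\R^n$. A feasible problem is \emph{strongly feasible} if $L+c$ meets the interior of $K$, and \emph{weakly feasible} otherwise. An infeasible problem is \emph{strongly infeasible} if $\dist(K,L+c)>0$, and \emph{weakly infeasible} otherwise.

Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} combined their relaxation sequences with facial reduction \cite{BW,WM} to give a finite certificate for each status, and a recipe for finding it. The recipe requires exact solutions of a chain of auxiliary SOCPs, and it comes with no bound on the running time. If these SOCPs are solved numerically, an error $\varepsilon$ in one step can become $\sqrt{\varepsilon}$ in the next, as in Sturm's error bounds \cite{Sturm}. The obvious implementation then needs exponentially many digits, even if there is a certificate with entries $0$ and $\pm1$.

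Certificates can be exponentially long, and deciding feasibility includes the open problem of comparing a sum of square roots with an integer. It is therefore natural to ask whether the length of the certificate is the only obstacle to an efficient algorithm. Let $S$ be the length of a rational problem together with its shortest certificate, whose entries are written in terms of a primitive element of a real number field. Our answer has three parts.

First, the status can be \emph{decided} in polynomial time, given a bound on $S$ (Theorem~\ref{theo:status}). Much less than a short certificate is needed. Its entries may be arbitrary real numbers, provided that its strict inequalities hold with margin $2^{-s}$ and each coordinate of each of its boundary directions has degree at most $s$ and height at most $2^s$. Together, these coordinates may generate a field of exponential degree. The algorithm takes time polynomial in $n$ and $s$, and it uses the data to only $O(s^2+\log n)$ bits, however many facial reduction steps the problem needs. It also yields optimal values (Theorem~\ref{theo:value}).

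Second, a certificate can be \emph{computed} in time $S^{O(\log S)}$, with no bound supplied (Theorem~\ref{theo:search}). The time is polynomial when the degree of the field is bounded.

Third, the exponent $\log S$ is \emph{optimal} under the exponential time hypothesis (Theorem~\ref{theo:lower}). In particular, neither SOCP nor semidefinite programming (SDP) then has an exact algorithm that is polynomial in the length of the shortest solution.

Earlier complexity bounds measure other quantities. Bounds based on condition numbers \cite{Renegar} are infinite in the two weak statuses. Bounds based on real algebraic geometry \cite{PK,BMM} are exponential in the dimensions. Henrion, Naldi and Safey El Din \cite{HNS} pursue algorithms that are polynomial in the algebraic degree, but this is the degree of a generic problem of the given format, which is usually exponential. Exact duals \cite{Ramana,LP}, including Hu's recent dual within SOCP \cite{Hu}, describe the certificates by another conic system and do not say how to solve it.

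Closer to our method is the use of lattice reduction to round a thin convex set to an exact subspace. This goes back to Gr\"otschel, Lov\'asz and Schrijver \cite{GLS} for rational polyhedra. It has been applied to degenerate SDPs, without a bound on the running time, over $\Q$ by Monniaux and Corbineau \cite{MC} and over a known quadratic field by Dostert, de Laat and Moustrou \cite{DLM}. Kolmogorov, Naldi and Zapata \cite{KNZ} dispense with rationality, at the price of solving a polynomial system. For linear programming over a given number field, see \cite{Beling}. The difficulty addressed here is that the field is unknown, and Theorem~\ref{theo:lower} shows that this changes the complexity of the problem.

Our main tool is a relaxation sequence whose vectors are approximate but whose cones are exact. A nontrivial face of a Lorentz cone is a single ray, so its coordinates can be recovered one by one from an approximation, and errors do not accumulate. Some of the resulting steps may be invalid. We show that they can never contradict a short certificate.

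Section~\ref{sec:notation} fixes notation and Section~\ref{sec:cert} describes the certificates. Sections~\ref{sec:status} and~\ref{sec:value} treat the status and the optimal value. Sections~\ref{sec:search} and~\ref{sec:lower} prove the matching bounds for finding certificates, and Section~\ref{sec:conc} concludes.

\section{Notation and preliminary considerations}\label{sec:notation}
For $x\in\R^k$ we write $x=(x_0,\overline x)$ and $x'=(x_0,-\overline x)$. The Lorentz cone is $\SOC{k}=\{x\mid x_0\ge\norm{\overline x}\}$, and $\SOC1=\R_+$. For $k\ge2$ and $a=(1,u)$ with $\norm u=1$, let $\ray_a=\R_+a$ and $H_a=\{x\mid\ip ax\ge0\}$. We call $u$ the \emph{direction} of $\ray_a$, $H_a$, $\R a$ and $\{a\}^\perp$. The relative interior, lineality space and dual of a cone $C$ are $\ri C$, $\lin C$ and $C^*$. The orthogonal projector onto a subspace $M$ is $\Pi_M$. Logarithms are in base $2$.

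An \emph{extended cone} is a product $C=\prod_jC_j$ whose blocks are of the form $\{0\}$, $\R a$, $\{a\}^\perp$, $\R^k$, $\ray_a$, $H_a$ or $\SOC k$. The corresponding blocks of a vector $x$ are $x_j$. A block is \emph{active} if it is not a subspace, and \emph{round} if it is $\SOC k$ with $k\ge2$. The \emph{depth} in an active block is
\[
\lambda_{\SOC k}(x)=x_0-\norm{\overline x},\qquad \lambda_{\ray_a}(x)=x_0,\qquad \lambda_{H_a}(x)=\ip ax .
\]
These functions are concave, positively homogeneous and $2$-Lipschitz. A point $x\in\spn B$ lies in $\ri B$ if and only if $\lambda_B(x)>0$. We will use
\begin{equation}\label{eq:inner}
\ip xy\ge\lambda_{\SOC k}(x)\,y_0,\qquad \ip{(1,u)}{(1,v)}=\tfrac12\norm{u+v}^2,
\end{equation}
valid for $x,y\in\SOC k$ and unit vectors $u,v$.

Let $\Alg_s$ be the set of real algebraic numbers whose minimal polynomial over $\mathbb Z$ has degree at most $s$ and coefficients of absolute value at most $2^s$. A real number field $E=\Q(\vartheta)$ is encoded by all coefficients of the minimal polynomial of $\vartheta$ and an isolating interval. Its elements are encoded by their coordinates in the power basis. Objects written in this standard way are called \emph{explicit}. We need three known facts.

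\begin{enumerate}
\item[(A1)] There is an absolute integer constant $c_0\ge1$ such that, with $\sigma=2^{-c_0s^2}$, distinct elements of $\Alg_s$ are more than $2\sigma$ apart. Given $x\in\Q$, one can decide whether some $\alpha\in\Alg_s$ has $|\alpha-x|\le\sigma$, and compute it, in time polynomial in $s$ and the length of $x$. This is the algorithm of Kannan, Lenstra and Lov\'asz \cite{KLL}, whose output can be checked by factoring and root isolation. Afterwards, $p$ bits of $\alpha$ can be found in time polynomial in $s$ and $p$.

\item[(A2)] Let $h$ be the absolute logarithmic height \cite[Chapter 3]{Wald}. Then $h(\alpha/\beta)\le h(\alpha)+h(\beta)$. If $f$ is an integer polynomial of degree $e$ whose coefficients have absolute sum $B$, then $h(f(\alpha_1,\dots,\alpha_k))\le\log B+e\sum_ih(\alpha_i)$. If $\alpha\neq0$ has degree at most $D$, then $2^{-Dh(\alpha)}\le|\alpha|\le2^{Dh(\alpha)}$, and the coefficients of its minimal polynomial are at most $2^{D(h(\alpha)+1)}$ in absolute value. Elements of $\Alg_s$ have $h\le2s$.

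\item[(A3)] In an explicit field $\Q(\vartheta)$, arithmetic, sign tests and linear algebra take polynomial time. So do testing whether a real algebraic number $\alpha$ is in the field, and constructing $\Q(\vartheta,\alpha)$ with a primitive element $\vartheta+k\alpha$, where $0\le k\le(\deg\vartheta\deg\alpha)^2$ is an integer \cite{Landau,Lenstra}.
\end{enumerate}

\section{Relaxation sequences and certificates}\label{sec:cert}
For an extended cone $C$ and $d\in C$, let $C[d]$ be the closure of $C+\R d$. By duality and \cite[Section 6]{Rock},
\begin{equation}\label{eq:relax}
C[d]^*=C^*\cap\{d\}^\perp,\qquad \ri C[d]=\ri C+\R d .
\end{equation}
The first identity shows that $C[d]$ is computed block by block. Its $j$-th block is $C_j$ if $d_j\in\lin C_j$, and $\spn C_j$ if $d_j\in\ri C_j$. In the remaining case $C_j$ is round, $d_j$ spans a boundary ray $\ray_a$, and the block is $H_{a'}$.

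A \emph{relaxation sequence} for $(C,M)$, where $M$ is a subspace, is a list $d^1,\dots,d^k\in M$ such that $d^i\in C^{i-1}$, where $C^0=C$ and $C^i=C^{i-1}[d^i]$. We call $C^k$ its \emph{last cone}. This is the notion of \cite{LMT}, except that polyhedral blocks are relaxed too, as in conic expansion \cite{LSZ,WM}. By \eqref{eq:relax}, the facial reduction sequences for $C^*\cap M^\perp$ are exactly the relaxation sequences for $(C,M)$.

Put $N=n+1$, $\hK=K\times\R_+$ and $\Lambda=\{(x+\tau c,\tau)\mid x\in L,\ \tau\in\R\}$, so that $\Lambda^\perp=\{(w,-\ip wc)\mid w\in L^\perp\}$. A subspace of $\R^N$ is \emph{positive} if it contains a point of $\hK$ whose last coordinate is positive. The problem $(K,L,c)$ is feasible if and only if $\Lambda$ is positive. By the usual separation theorems \cite[Section 2]{LMT}, it is strongly infeasible if and only if $\Lambda^\perp$ is positive, and strongly feasible if and only if $\hK\cap\Lambda^\perp=\{0\}$.

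\begin{definition}
A \emph{positive certificate} for $M$ is a face $F$ of $\hK$ with last block $\R_+$, together with a relaxation sequence for $(F,M)$ whose last cone is $\spn F$. A \emph{negative certificate} for $M$ is a relaxation sequence for $(\hK,M^\perp)$ whose last cone has last block $\R$.
\end{definition}

The next proposition restates known facts \cite{WM,LMT,LP}.

\begin{proposition}\label{prop:cert}
A subspace $M$ has a positive certificate if and only if it is positive, and a negative certificate if and only if it is not. Some rational combination of the vectors of a positive certificate lies in $\ri F$.
\end{proposition}
\begin{proof}
A point of $\hK\cap M$ with positive last coordinate forms a positive certificate with its minimal face. Conversely, if $x\in\ri C[d]$, then $x+td\in\ri C$ for all large $t$, by \eqref{eq:relax}. Starting from $0\in\ri\spn F$ and going backwards through a positive certificate, we get the required combination, and $M$ is positive.

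Let $C$ be the last cone of a relaxation sequence for $(\hK,M^\perp)$. By \eqref{eq:relax}, $\hK\cap M\subseteq C^*\subseteq\hK$. So $M$ is not positive if the last block of $C$ is $\R$. For the converse, extend the sequence while $C\cap M^\perp\not\subseteq\lin C$. Each block changes at most twice, so this takes at most $2(m+1)$ steps. At the end, $C^*$ and $M$ cannot be properly separated, and thus $M$ meets $\ri C^*$ \cite[Theorem 11.3]{Rock}. If the last block of $C$ is still $\R_+$, then $M$ is positive.
\end{proof}

A \emph{certificate for $(K,L,c)$} consists of the following, according to the status.
\begin{center}
\begin{tabular}{ll}
strongly feasible & a positive certificate for $\Lambda$ with $F=\hK$\\
weakly feasible & a positive certificate for $\Lambda$ and a nonzero $y\in\hK\cap\Lambda^\perp$\\
weakly infeasible & negative certificates for $\Lambda$ and for $\Lambda^\perp$\\
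strongly infeasible & a positive certificate for $\Lambda^\perp$
\end{tabular}
\end{center}
We regard $y$ as a relaxation sequence of length one. Feasible points and separating hyperplanes are also sequences of length one. The third line is the certificate of \cite[Section 6]{LMT}: facial reduction proves infeasibility, and a list of directions and a point prove that the distance is zero. The lengths of the sequences can be bounded, and all conditions are then first-order. By Tarski's transfer principle, every problem with rational data has an explicit certificate.

\subsection{The level of a certificate}
\begin{definition}\label{def:level}
A vector $d\in C$ is \emph{$s$-tame in $C$} if $\norm d\le1$ and each active block satisfies one of the following:
\begin{enumerate}[(a)]
\item $d_j\in\lin C_j$;
\item $\lambda_{C_j}(d_j)\ge2^{-s}$;
\item $C_j$ is round and $d_j=t(1,u)$, where $t\ge2^{-s}$, $\norm u=1$, and every coordinate of $u$ is in $\Alg_s$.
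\end{enumerate}
A relaxation sequence has \emph{level $s$} if the directions of $C^0$ have coordinates in $\Alg_s$ and each $d^i$, after positive scaling, is $s$-tame in $C^{i-1}$. A certificate has level $s$ if its sequences do.
\end{definition}

We always assume that the scaling has been done. Level $s$ implies every higher level.

\begin{lemma}\label{lemma:size}
An explicit certificate of length $S$ has level $S^{O(1)}$.
\end{lemma}
\begin{proof}
Its field has degree at most $S$ and its entries have height $S^{O(1)}$. By (A2), division by a power of two with exponent $S^{O(1)}$ makes all norms at most one. The coordinates of the directions are quotients of entries, so they are in $\Alg_s$ for some $s=S^{O(1)}$. The numbers $x_0$, $\ip ax$ and $x_0^2-\norm{\overline x}^2$, for a block $x$ of one of the vectors, lie in the field and have height $S^{O(1)}$. When positive, they are at least $2^{-S^{O(1)}}$. Finally, $\lambda_{\SOC k}(x)\ge(x_0^2-\norm{\overline x}^2)/2$ for $x\in\SOC k$ with $\norm x\le1$.
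\end{proof}

\begin{lemma}\label{lemma:enlarge}
Let $F\subseteq G$ be faces of $\hK$ whose directions have coordinates in $\Alg_s$. A relaxation sequence of level $s$ for $(F,M)$ is also one for $(G,M)$, and its new last cone contains the old one.
\end{lemma}
\begin{proof}
Consider a block with $F_j\ne G_j$. If $F_j=\{0\}$, all $d^i_j$ vanish. Otherwise $F_j=\ray_a$ and $G_j$ is round. The first nonzero $d^i_j$, if any, is $ta$ with $t\ge2^{-s}$. It satisfies (c) and turns $G_j$ into $H_{a'}$. The later ones lie in $\R a\subseteq\lin H_{a'}$.
\end{proof}

\begin{example}\label{ex:chain}
Identify $x\in\R^3$ with $\left(\begin{smallmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{smallmatrix}\right)$, so that $\SOC3$ is the positive semidefinite cone. Consider the following variant of Khachiyan's example (see \cite{PT}):
\[
\begin{pmatrix}z_i&z_{i+1}\\z_{i+1}&1\end{pmatrix}\succeq0\quad(1\le i<m),\qquad
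\begin{pmatrix}z_m&1\\1&t\end{pmatrix}\succeq0 .
\]
The coefficient vectors of $z_1,\dots,z_m$, followed by $(c,1)$, form a relaxation sequence for $(\hK,\Lambda)$. For $t=1/2$ it certifies strong feasibility, although every feasible point has $z_1\ge2^{2^{m-1}}$. For $t=0$ it is a negative certificate for $\Lambda^\perp$, and two facial reduction steps on the last matrix complete a certificate of weak infeasibility. In both cases the level is $O(\log m)$.
\end{example}

\section{Determining the feasibility status}\label{sec:status}
Fix $s$, take $\sigma$ from (A1), and put
\[
\delta=2^{-2s-8}\sigma^2,\qquad \eta=\frac{\delta}{16N},\qquad \varepsilon=\frac{2^{-s-4}\sigma^2\delta}{N}.
\]
These tolerances stay fixed throughout the algorithm. A subspace $M\subseteq\R^N$ is given by a rational matrix $P$ with $\norm{P-\Pi_{M^\perp}}\le\varepsilon$. For an extended cone $F$, let
\[
X(F)=\{x\in F\mid\norm x\le1,\ \norm{Px}\le\varepsilon\}.
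\]
This convex set contains the points of $F\cap M$ of norm at most one, and all its points are within $2\varepsilon$ of $M$.

A unit vector is \emph{admissible} if it equals $v/\norm v$, where $v$ has coordinates in $\Alg_s$ and $|\norm v-1|\le\sigma$. We store each coordinate of $v$ separately. A cone is admissible if its directions are. If $w$ is admissible and $u$ is a unit vector with coordinates in $\Alg_s$, then
\begin{equation}\label{eq:gap}
w=u\quad\text{or}\quad\norm{w-u}\ge\sigma .
\end{equation}
Indeed, either $v=u$, or $\norm{v-u}>2\sigma$ while $\norm{w-v}\le\sigma$. The same holds for $-u$.

\begin{lemma}\label{lemma:opt}
Let $F$ be admissible, and let $\varphi(x)$ be the depth or the first coordinate of $x_j$, for an active block $F_j$. Let $\varphi^*=\max_{X(F)}\varphi$. In polynomial time one can compute $\mu\in\Q$ with $|\mu-\varphi^*|\le\eta$, and a rational vector $\widetilde z$ within $\eta$ of some $z\in X(F)$ with $\varphi(z)\ge\varphi^*-\eta$.
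\end{lemma}
\begin{proof}
Let $\rho(x)=\dist(x,F)+(\norm{Px}-\varepsilon)_++(\norm x-1)_+$. Since $\norm P\le2$, projecting $x$ onto $F$ and dividing by $1+2\rho(x)/\varepsilon$ gives a point of $X(F)$. Hence $\dist(x,X(F))\le7\rho(x)/\varepsilon$ for $\norm x\le3$.

The function $g=\varphi-21\rho/\varepsilon$ is concave, and it can be evaluated to $p$ bits in polynomial time. The ellipsoid method on the ball of radius two \cite[Theorem 4.3.13]{GLS} finds a rational $\widetilde z$ with $\norm{\widetilde z}\le3$ and $g(\widetilde z)\ge\varphi^*-\eta/4$. If $z$ is its nearest point in $X(F)$, then
\[
\varphi^*-\eta/4\le g(\widetilde z)\le\varphi(\widetilde z)-3\norm{\widetilde z-z}\le\varphi(z)-\norm{\widetilde z-z}.
\]
This proves the claims about $z$, and also $|\varphi(\widetilde z)-\varphi^*|\le\eta/2$. Let $\mu$ approximate $\varphi(\widetilde z)$ within $\eta/2$.
\end{proof}

\subsection{Locating a face}
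The procedure $\Face(C,M)$ takes an admissible cone $C$, sets $F=C$, and repeats the following steps.
\begin{enumerate}
\item Apply Lemma~\ref{lemma:opt} to the depth in each active block of $F$. If all the values $\mu$ are at least $\delta$, return $F$. Otherwise choose a block $j$ with $\mu<\delta$.
\item If $F_j$ is not round, replace it by $\lin F_j$ and go to step 1.
\item If $F_j$ is round, apply Lemma~\ref{lemma:opt} to its first coordinate, and let $\widetilde x$ be the $j$-th block of the output. If $\widetilde x_0\ge2^{-s-1}$, use (A1) to round each coordinate of $\overline{\widetilde x}/\widetilde x_0$ to $\Alg_s$, obtaining a vector $v$. Compute $\norm v$ within $\sigma/4$ and test whether the result is within $\sigma/2$ of $1$. If all of this succeeds, replace $F_j$ by the ray with direction $v/\norm v$. Otherwise replace it by $\{0\}$.
\end{enumerate}
Each block changes at most twice. So the procedure takes polynomial time and returns an admissible face of $C$.

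Call $d\in C$ \emph{visible in $C$} if it is $s$-tame, except that in the blocks that are not round the bound in (b) is lowered to $2^{-s-1}\sigma^2$. This bound exceeds $2\delta$.

\begin{lemma}\label{lemma:face}
Let $F=\Face(C,M)$.
\begin{enumerate}[i.]
\item Every $d\in M$ that is visible in $C$ belongs to $F$.
\item There is $z\in X(F)$ with $\lambda_{F_j}(z_j)\ge\delta/(2N)$ in every active block of $F$. The procedure provides a rational vector within $\eta$ of $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Suppose that $d\in F$, and so $d\in X(F)$, at the moment block $j$ is chosen. The depth in this block is at most $2\delta$ on $X(F)$.

Suppose $F_j$ is not round. Then either $F_j=C_j$, or $F_j$ is a ray of the round block $C_j$. In both cases visibility says that $\lambda_{F_j}(d_j)$ is zero or exceeds $2\delta$. Hence it is zero, and $d_j\in\lin F_j$.

Suppose $F_j$ is round. Case (b) is excluded and there is nothing to prove if $d_j=0$. So let $d_j=t(1,u)$ as in (c). Let $x=x_0(1,w)$ be the $j$-th block of the point of $X(F)$ that Lemma~\ref{lemma:opt} provides in step 3. As $t\ge2^{-s}$, both $x_0$ and $\widetilde x_0$ are at least $2^{-s-1}$. Put $y=x+d_j$. Convexity of $X(F)$ gives $y_0-\norm{\overline y}\le4\delta$, and $y_0+\norm{\overline y}\le4$. Since $\norm w\le1$,
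\[
16\delta\ \ge\ y_0^2-\norm{\overline y}^2\ \ge\ 2tx_0(1-\ip wu)\ \ge\ 2^{-2s-1}\norm{w-u}^2 .
\]
Thus $\norm{w-u}\le\sigma/2$. Moreover $\norm{\overline{\widetilde x}/\widetilde x_0-w}\le2\eta/\widetilde x_0\le\sigma/2$. Therefore step 3 finds $v=u$ exactly, and the new ray contains $d_j$.

$(ii)$ Average the points $z$ from the last execution of step 1, taking $z=0$ if there are none. There are at most $N$ of them. Each has depth at least $\delta-2\eta\ge\delta/2$ in its own block, and nonnegative depth in the others. The claim follows by concavity.
\end{proof}

\subsection{Relaxing along approximate directions}
The point $z$ of Lemma~\ref{lemma:face} lies in $\ri F$. Hence $C[z]$ can be read off from $C$ and $F$, and it is admissible. The procedure $\Relax(C,M)$ computes $F=\Face(C,M)$ and returns $C$ if $F=\lin C$. Otherwise it replaces $C$ by $C[z]$ and repeats. There are at most $2(m+1)$ replacements, so the time is polynomial.

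The point $z$ need not belong to $M$, and $M$ may even miss $\ri F$. The next two propositions show that the output is nevertheless correct with respect to all sequences of level $s$.

\begin{proposition}\label{prop:complete}
Let $G$ be an admissible face of $\hK$. The cone $\Relax(G,M)$ contains the last cone of every relaxation sequence of level $s$ for $(G,M)$.
\end{proposition}
\begin{proof}
Let $C=\Relax(G,M)$, and let $d^i$ and $G^i$ be the vectors and cones of the sequence. We have $G^0\subseteq C$. Assume $G^{i-1}\subseteq C$. We claim that $d^i$ is visible in $C$.

Both cones arise from $G$ by relaxation. So an active block $C_j$ either equals $G^{i-1}_j$, or is an admissible half-space $H_a$ while $G^{i-1}_j$ is round. Only the second case needs checking. There, \eqref{eq:inner} and \eqref{eq:gap} show that $\ip a{d^i_j}$ is zero in case (a), at least $2^{-s}$ in case (b), and zero or at least $2^{-s-1}\sigma^2$ in case (c). This proves the claim.

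By Lemma~\ref{lemma:face}, $d^i\in\Face(C,M)=\lin C$. Hence $G^i=G^{i-1}[d^i]\subseteq C$.
\end{proof}

\begin{proposition}\label{prop:sound}
Let $G$ be a face of $\hK$. If $(G,M^\perp)$ has a relaxation sequence of level $s$ with last cone $\spn G$, then $\Relax(\hK,M)\subseteq G^*$.
\end{proposition}
\begin{proof}
At the start, $\hK\subseteq G^*$. Suppose the current cone satisfies $C\subseteq G^*$. Let $F=\Face(C,M)$, take $z$ from Lemma~\ref{lemma:face}, and put $\delta'=\delta/(2N)$. It is enough to prove $z\in G^\perp$, because then $C[z]\subseteq G^*$.

Let $d^i$ and $G^i$ be the vectors and cones of the given sequence. We show by induction that $z\in(G^i)^*$. This holds for $i=0$, and for the last $i$ it says $z\in G^\perp$. Assume $z\in(G^{i-1})^*$ and write $d=d^i$. All terms of $\ip zd=\sum_j\ip{z_j}{d_j}$ are nonnegative, and the sum is at most $2\varepsilon$ because $d\in M^\perp$. By \eqref{eq:relax}, it remains to show that a positive term would exceed $2\varepsilon$.

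Let $\ip{z_j}{d_j}>0$ and $B=G^{i-1}_j$. Then $d_j\notin\lin B$, since $z_j\in B^*$. Also $z_j\notin\lin C_j$, since $\lin C_j\subseteq G_j^\perp$ and $d_j\in\spn G_j$. So $F_j$ is active and $\lambda_{F_j}(z_j)\ge\delta'$. The block $C_j$ is a half-space or a Lorentz cone, and there are three cases.
\begin{itemize}
\item $C_j=H_a$. Then $F_j=H_a$, and $G_j\subseteq C_j^*=\ray_a$ forces $B=\ray_a$. So $d_j=ta$ with $t\ge2^{-s}$, and the term is at least $2^{-s}\delta'$.
\item $C_j$ is a Lorentz cone and $B=H_a$. Then $z_j\in B^*$ gives $z_j=ta$ with $t\ge\delta'$, while $\ip a{d_j}\ge2^{-s}$. The term is at least $2^{-s}\delta'$.
\item $C_j$ is a Lorentz cone, and $B$ is this cone or one of its rays. The first coordinates of $z_j$ and $d_j$ are at least $\delta'$ and $2^{-s}$. If either vector is interior to $C_j$, its depth satisfies the same bound, and the term is at least $2^{-s}\delta'$ by \eqref{eq:inner}. If both are on the boundary, the term is at least $2^{-s-1}\sigma^2\delta'$ by \eqref{eq:inner} and \eqref{eq:gap}.
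\end{itemize}
In every case the term is at least $2^{-s-1}\sigma^2\delta'=4\varepsilon$.
\end{proof}

\begin{theorem}\label{theo:status}
Suppose we are given $K$, $s$ and a rational matrix within $\varepsilon=2^{-O(s^2)}/N$ of $\Pi_\Lambda$. In time polynomial in $n$, $s$ and the length of this matrix, one can
\begin{enumerate}[i.]
\item decide whether $(K,L,c)$ is feasible, provided $\Lambda$ has a positive or a negative certificate of level $s$;
\item determine the status of $(K,L,c)$, provided it has a certificate of level $s$.
\end{enumerate}
In particular, given $S$, the status of a rational problem that has an explicit certificate of length at most $S$ can be determined in time polynomial in $S$ and the length of the problem.
\end{theorem}
\begin{proof}
Compute $C=\Relax(\hK,\Lambda^\perp)$ and $\widetilde C=\Relax(\hK,\Lambda)$.

$(i)$ A negative certificate for $\Lambda$ forces the last block of $C$ to be $\R$, by Proposition~\ref{prop:complete}. A positive one forces it to be $\R_+$, by Proposition~\ref{prop:sound}.

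$(ii)$ The four statuses give four different outcomes.
\begin{itemize}
\item Strongly feasible: $C=\hK$, by Proposition~\ref{prop:sound} with $G=\hK$.
\item Weakly feasible: the last block of $C$ is $\R_+$ by $(i)$, and $C\supseteq\hK[y]\supsetneq\hK$ by Proposition~\ref{prop:complete}.
\item Weakly infeasible: the last blocks of $C$ and $\widetilde C$ are both $\R$, by Proposition~\ref{prop:complete}.
\item Strongly infeasible: the last block of $\widetilde C$ is $\R_+$, by Proposition~\ref{prop:sound}. By Lemma~\ref{lemma:enlarge}, the positive certificate for $\Lambda^\perp$ is a negative certificate for $\Lambda$, so the last block of $C$ is $\R$.
\end{itemize}
The final assertion follows from Lemma~\ref{lemma:size}.
\end{proof}

Thus the status can be found in polynomial time on every class of rational problems that has certificates of polynomial length. The theorem also applies to real data. Two problems with different statuses and certificates of level $s$ must have projectors at least $\varepsilon$ apart, although both may be ill-posed. This depends on the arithmetic condition in Definition~\ref{def:level}; margins alone are not enough.

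\begin{example}
With the identification of Example~\ref{ex:chain}, let $L=\{0\}$. Let the first block of $c$ be $\mathrm{diag}(1,-r)$ and the others $\mathrm{diag}(1,0)$. For $r=0$ the problem is weakly feasible, with a certificate of level $O(\log m)$. For $r=2^{-2^m}$, put
\[
t_i=r^{1/2^i},\qquad U_i=\begin{pmatrix}t_i^2&t_i\\t_i&1\end{pmatrix},\qquad V_i=-\begin{pmatrix}t_i&1/2\\1/2&0\end{pmatrix}.
\]
Let $y^1$ have $U_1$ in block $1$. For $1\le i<m$, let $y^{i+1}$ have $V_i$ in block $i$ and $U_{i+1}$ in block $i+1$. Let $y^{m+1}$ have $V_m$ in block $m$ and last coordinate $1/4$. All other entries are zero. This is a negative certificate for $\Lambda$ whose norms and margins are of constant order. Yet about $2^m$ bits of the data are needed to tell the two problems apart.
\end{example}

\section{Finding the optimal value}\label{sec:value}
Consider $\theta=\sup\{\ip bx\mid x\in K\cap(L+c)\}$. There may be a duality gap, and the supremum need not be attained. A \emph{regularization of level $s$} consists of:
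\begin{enumerate}
\item a relaxation sequence $(y^i)$ of level $s$ for $(K,L^\perp\cap\{c\}^\perp)$, whose last cone we write as $F^*$, so that $F$ is a face of $K$;
\item a relaxation sequence $(d^i)$ of level $s$ for $(F,L\cap\{b\}^\perp)$, with last cone $G$;
\item points $\hat x,x^*\in G\cap(L+c)$ and $\hat w,w^*\in G^*\cap(L^\perp-b)$ of norm at most $2^s$, such that $\ip{x^*}{w^*}=0$, and $\hat x$ and $\hat w$ have depth at least $2^{-s}$ in every active block of $G$ and $G^*$, respectively.
\end{enumerate}
These are the objects produced by applying facial reduction first to the problem and then to its dual; see \cite[Section 5]{LMT} and \cite{LMToracle}. They exist whenever $\theta$ is finite, and for rational data they can be taken algebraic, so they have some level. The four points in item 3 are subject to no arithmetic condition. Thus $\theta$ may have exponential degree while $s$ is small.

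\begin{theorem}\label{theo:value}
Suppose a problem with rational data of length $\ell$ has a regularization of level $s$. Given only the data, $s$ and $p$, one can compute $\theta$ within $2^{-p}$ in time polynomial in $\ell$, $s$ and $p$.
\end{theorem}
\begin{proof}
Let $\theta^*=\ip b{x^*}=\ip{b+w^*}c$, so that $|\theta^*|\le2^s\norm b$. For a rational $t$ with $|t|\le2^{O(s+\ell)}$, add the constraint $\ip bx\ge t$ with a slack variable. The homogenized subspace is
\[
\Lambda_t=\{(x,\ip bx-t\tau,\tau)\mid\tau\in\R,\ x\in L+\tau c\}.
\]
Put $\beta=2^{-p-s-2}/(1+\norm b+\norm c)$, $x=(1-\beta)x^*+\beta\hat x$ and $w=(1-\beta)w^*+\beta\hat w$. These points have depth at least $\beta2^{-s}$ in the active blocks of $G$ and $G^*$. Both $\ip bx$ and $\ip{b+w}c$ are within $2^{-p-1}$ of $\theta^*$.

If $t\le\theta^*-2^{-p}$, the vectors $(d^i,0,0)$ followed by $(x,\ip bx-t,1)$ are a positive certificate for $\Lambda_t$ with face $F\times\R_+\times\R_+$. Its level is $O(s+p+\ell)$.

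If $t\ge\theta^*+2^{-p}$, the vectors $(y^i,0,0)$ followed by $(w,1,t-\ip{b+w}c)$ lie in $\Lambda_t^\perp$ and form a negative certificate for $\Lambda_t$. Each block $G_j^*$ is $\lin F_j^*$, or $F_j^*$, or a ray of a round block $F_j^*$ whose direction has coordinates in $\Alg_s$. These give cases (a), (b) and (c) for $w_j$, so the level is again $O(s+p+\ell)$.

As $p$ is arbitrary, $\theta=\theta^*$. Theorem~\ref{theo:status}$(i)$ now compares $t$ with $\theta$ in polynomial time, correctly whenever $|t-\theta|\ge2^{-p}$. Bisection with this test keeps $\theta$ within $2^{-p}$ of the current interval. Running it with $p+1$ in place of $p$ proves the theorem.
\end{proof}

\section{Finding a certificate}\label{sec:search}
The algorithm of Section~\ref{sec:status} needs the bound $s$ and does not prove its answer. Its vectors cannot simply be made exact, because the rays it finds may together generate a field of exponential degree. We have to select the rays that belong to the field of a short certificate. Each useful selection at least doubles the degree, so few selections are needed.

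\begin{theorem}\label{theo:search}
There are algorithms that receive only a rational problem $(K,L,c)$ and perform the following tasks.
\begin{enumerate}[i.]
\item Compute the status and an explicit certificate.
\item Compute an explicit feasible point, if there is one.
\end{enumerate}
Suppose the task has a valid output over a field of degree $D$, and let $S$ be the length of that output plus the length of the problem. Then the running time is at most
\[
(m+1)^{O(\log D)}\,S^{O(1)}\ \le\ S^{O(\log S)}.
\]
\end{theorem}

We first adapt the procedures to a fixed field. Let $M$ be $\Lambda$ or $\Lambda^\perp$, let $P=\Pi_{M^\perp}$ exactly, and let $\ell$ be the length of the problem. Let $E$ be a real field of degree at most $s$, obtained by adjoining at most $\log s$ elements of $\Alg_s$ to $\Q$. By (A2) and (A3), it has an encoding of length $s^{O(1)}$.

Define $\Face_E$ and $\Relax_E$ by making two changes. First, $\varepsilon$ is lowered as in the next proof. Second, step 3 accepts $v$ only if its coordinates are in $E$ and $\norm v=1$. If some coordinate of $v$ is not in $E$, one such coordinate is \emph{recorded}.

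\begin{lemma}\label{lemma:exact}
Let the directions of $C$ have coordinates in $E\cap\Alg_s$. For a suitable $\varepsilon=2^{-(s+\ell)^{O(1)}}$, one can compute in polynomial time the face $F=\Face_E(C,M)$ and a vector $d\in M\cap\ri F$ with entries in $E$.
\end{lemma}
\begin{proof}
The subspace $V=M\cap\spn F$ is the kernel of a matrix $A$ made of the rows of $P$ and at most $N$ equations for $\spn F$. These equations have coefficients $0$, $\pm1$ or $\pm$ coordinates of directions. The product of the nonzero eigenvalues of $A^TA$ is, up to sign, a coefficient of its characteristic polynomial. By (A2), it is a nonzero element of $E$ of height $(s+\ell)^{O(1)}$. Also $\norm A\le2^{(s+\ell)^{O(1)}}$. Hence the nonzero singular values of $A$ are at least some $\omega=2^{-(s+\ell)^{O(1)}}$ that depends only on $s$ and $\ell$.

Take $\varepsilon\le\omega\eta$. Let $z$ and its rational approximation $\widetilde z$ be as in Lemma~\ref{lemma:face}$(ii)$, whose proof is unchanged. Then $\dist(z,V)\le\norm{Az}/\omega=\norm{Pz}/\omega\le\eta$. So $d=\Pi_V\widetilde z$, computed over $E$, satisfies $\norm{d-z}\le2\eta$. Its depth in each active block of $F$ is at least $\delta/(2N)-4\eta>0$.
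\end{proof}

Thus $\Relax_E$ produces a genuine relaxation sequence over $E$, whatever $s$ and $E$ are.

\begin{proof}[Proof of Theorem~\ref{theo:search}]
$(i)$ A \emph{trial} with parameters $(s,E)$ does the following for $M=\Lambda$ and for $M=\Lambda^\perp$. Start with $G=\hK$. Compute $C=\Relax_E(G,M)$ and its sequence. If $C\ne\spn G$, replace $G$ by $G\cap\lin C$ and repeat. The new $G$ is a smaller face of $\hK$, with directions over $E\cap\Alg_s$. So there are $O(m)$ rounds, the trial takes polynomial time, and it records $O(m^3)$ numbers.

The first round supplies a candidate negative certificate for $M^\perp$, and its first vector, if any, is a nonzero element of $\hK\cap M$. The last round supplies a candidate positive certificate for $M$. The trial \emph{succeeds} if these candidates contain a certificate for $(K,L,c)$. All sequences are exact, so the output of a successful trial is correct.

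Now fix a certificate of level $s$ over a field $E^\circ$ of degree $D\le s$, scaled by rational numbers as in Lemma~\ref{lemma:size}. We claim that \emph{a trial either succeeds or records an element of $E^\circ$}.

Suppose it records no such element. Then Lemma~\ref{lemma:face}$(i)$ holds in every call of $\Face_E$, for all visible $d$ with entries in $E^\circ$. Indeed, its proof gives $v=u$, and $u$ has coordinates in $E^\circ$, so rejecting $v$ would record an element of $E^\circ$. Hence Proposition~\ref{prop:complete} holds in this trial for sequences over $E^\circ$.

It follows that the first round finds a negative certificate, or a nonzero $y$, whenever the fixed certificate contains one. Suppose the fixed certificate contains a positive certificate for $M$, with face $F^\circ$. If $F^\circ\subseteq G$, then Lemma~\ref{lemma:enlarge} and Proposition~\ref{prop:complete} give $\spn F^\circ\subseteq C$, and so $F^\circ\subseteq G\cap\lin C$. By induction the final $G$ contains $F^\circ$. The last round therefore gives a positive certificate, with $G=\hK$ if $F^\circ=\hK$. This proves the claim.

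Given $s$ and a degree bound $\Delta\le s$, we search a tree of fields with root $\Q$. At a node $E$ we run the trial. The children are the fields $E(\alpha)$ of degree at most $\Delta$, where $\alpha$ ranges over the recorded numbers. Since $\alpha\notin E$, the degree at least doubles along each edge. The depth is at most $\log\Delta$, and there are $(m+1)^{O(\log\Delta)}$ nodes. If $\Delta\ge D$, the claim shows that a node $E\subseteq E^\circ$ either succeeds or has a child contained in $E^\circ$. So some node succeeds.

Finally, run the searches for all $(s,\Delta)=(2^i,2^j)$ with $1\le j\le i$ in parallel, giving each the share $2^{-i-j}$ of the time. By Lemma~\ref{lemma:size}, a search with $s=S^{O(1)}$ and $\Delta\le2D$ succeeds. The overhead is polynomial, and $m,D\le S$.

$(ii)$ Let a trial consist of one application of Lemma~\ref{lemma:exact} to $(\hK,\Lambda)$. It succeeds if the last coordinate of $d$ is positive, and dividing by that coordinate gives a feasible point. If $x$ is a feasible point over $E^\circ$ of length at most $S$, a rational multiple of $(x,1)$ is $S^{O(1)}$-tame in $\hK$. The claim and the rest of the proof apply as before.
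\end{proof}

\section{The exponent is optimal}\label{sec:lower}
The exponential time hypothesis (ETH) asserts that, for some $\gamma>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{\gamma\nu})$. By the sparsification lemma \cite{IPZ}, the same then holds, with another constant, when $\nu$ counts variables and clauses together.

\begin{theorem}\label{theo:lower}
Under ETH there is $\gamma>0$ such that neither task of Theorem~\ref{theo:search} can be performed in time $O(S^{\gamma\log S})$, where $S$ is the length of the problem plus the length of its shortest valid output.
\end{theorem}

We will turn the degree of a solution into the size of its support, and then show that small supports are hard to find. Lower bounds for proof search through sparse solutions of monotone problems appear in \cite{AR,dR}, and a related inapproximability result is in \cite{Marx}. To get the exact exponent we combine fingerprinting with the folded Reed--Solomon codes of Guruswami and Rudra \cite{GR}.

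A clause with literals $l_1,l_2,l_3$ holds if and only if $l_1+l_2+l_3+u+v=3$ for some $u,v\in\{0,1\}$. This equation can be read modulo any prime $q>3$. So ETH gives $\gamma_0\in(0,1)$ such that no algorithm decides in time $O(2^{\gamma_0\nu})$ the solvability of
\begin{equation}\label{eq:system}
\sum_{i=1}^{\nu}z_ia_i=b,\qquad z\in\{0,1\}^\nu,
\end{equation}
where $a_i,b\in\F_q^\nu$ and $q$ is a prime with $\nu<q\le2\nu$. By padding the formula, we may assume that $\nu=g^8$ for a large integer $g$. Put $k=g^4=\sqrt\nu$.

\subsection{Encoding the assignments}
Let $\beta=\lfloor\log q\rfloor$, $\kappa=\lceil g^6/\beta\rceil$ and $\mu=\lceil26\kappa/g^2\rceil$. For large $g$ we have $2g\le\mu\le g^4$ and $q^\mu=2^{O(k)}$. Let $\zeta$ generate $\F_q^\times$. A \emph{row} is a vector in $\F_q^{g^2\mu}$, cut into $g^2$ consecutive \emph{pieces} of length $\mu$. It is a \emph{codeword} if it equals $(f(\zeta^e))_{0\le e<g^2\mu}$ for some $f\in\F_q[X]$ of degree less than $\kappa$. The points $\zeta^e$ are distinct, since $g^2\mu\le q-1$.

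The next lemma is a case of the list recovery argument in \cite{GR,GUV}.

\begin{lemma}\label{lemma:code}
If $Z\subseteq\F_q^\mu$ has at most $\nu$ elements, then at most $q^g$ codewords have all their pieces in $Z$.
\end{lemma}
\begin{proof}
The strings of $g$ consecutive entries of elements of $Z$ form a set of at most $\nu\mu\le g^{12}$ points of $\F_q^g$. For large $g$ we have $\binom{g+13}{13}>g^{12}$, so a nonzero polynomial $Q$ of total degree at most $13$ vanishes on this set.

Suppose the codeword of $f$ has all its pieces in $Z$. Then the polynomial $Q(f(X),f(\zeta X),\dots,f(\zeta^{g-1}X))$ has degree less than $13\kappa$, and it has at least $g^2(\mu-g+1)\ge g^2\mu/2\ge13\kappa$ roots. So it is zero.

The polynomial $X^{q-1}-\zeta$ is irreducible over $\F_q$ \cite{GR}. In the field $\F_q[X]/(X^{q-1}-\zeta)$ we have $f(\zeta X)=f(X)^q$. Hence the class of $f$, which determines $f$, is a root of $Q(Y,Y^q,\dots,Y^{q^{g-1}})$. Since $13<q$, this polynomial is nonzero and has degree less than $q^g$.
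\end{proof}

A \emph{word} is a list of $g^2$ rows, and so a list of $k$ pieces. Split the variables of \eqref{eq:system} into $g^2$ groups of size $g^6$. A word defines an assignment: the $i$-th group is read from the $\beta$ lowest binary digits of each of the first $\kappa$ entries of row $i$, viewed as integers in $[0,q)$. A word is \emph{good} if its rows are codewords and its assignment solves \eqref{eq:system}. The first $\kappa$ entries of a codeword can be prescribed by interpolation. So a good word exists if and only if \eqref{eq:system} is solvable.

A \emph{symbol} is a position in $\{1,\dots,k\}$ together with a piece for that position. There are $kq^\mu=2^{O(k)}$ symbols. Fix a parity check matrix for the code, padded to $\nu$ rows. For a symbol $\alpha$, let $\phi(\alpha)\in\F_q^\nu$ be its contribution to the syndrome of its row. Let $\psi(\alpha)$ be the sum of $z_ia_i$ over the variables read from it. A word is good exactly when $\sum\phi(\alpha)=0$ over each row and $\sum\psi(\alpha)=b$ over the whole word.

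Let $\F$ be an extension of $\F_q$ with $2^k\le|\F|\le q2^k$. For $\xi\in\F$, define the $\F_q$-linear map $\pi_\xi:\F_q^\nu\to\F$ by $\pi_\xi(v)=\sum_iv_i\xi^{i-1}$. We build a network $\mathcal N_\xi$ with layers $0,\dots,k$, each a copy of $\F^2$. For each symbol $\alpha$ at position $i$, an arc labelled $\alpha$ joins each node $(x,y)$ of layer $i-1$ to the node
\[
\bigl(x+\pi_\xi(\phi(\alpha)),\ y+\pi_\xi(\psi(\alpha))\bigr)
\]
of layer $i$. In the layers whose index is a multiple of $g^2$, delete the nodes with $x\ne0$. The source is $(0,0)$ in layer $0$, and the sink is $(0,\pi_\xi(b))$ in layer $k$. A set $Z$ of symbols is \emph{connecting} if every $\mathcal N_\xi$ has a path from source to sink with all labels in $Z$.

\begin{lemma}\label{lemma:gap}
If \eqref{eq:system} is solvable, there is a connecting set of $k$ symbols. Otherwise every connecting set has more than $\nu=k^2$ symbols.
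\end{lemma}
\begin{proof}
The symbols of a good word form a connecting set. Conversely, let $Z$ be connecting with $|Z|\le\nu$. The rows made from $Z$ have at most $g^2\nu^{g^2}$ syndromes. By Lemma~\ref{lemma:code}, at most $q^{g^3}$ words made from $Z$ consist of codewords, and each has a residual $\sum\psi(\alpha)-b$.

A nonzero vector is in the kernel of $\pi_\xi$ for fewer than $\nu$ values of $\xi$. Since
\[
\nu\bigl(g^2\nu^{g^2}+q^{g^3}\bigr)=2^{O(g^3\log g)}<2^{k},
\]
there is $\xi$ such that $\pi_\xi$ vanishes on none of the nonzero syndromes and residuals above. Take a path from source to sink in $\mathcal N_\xi$ with labels in $Z$. The syndromes of its rows are mapped to zero, so the rows are codewords. Its residual is then one of those counted and is mapped to zero, so it is zero. The word is good.
\end{proof}

\subsection{From supports to degrees}
\begin{proof}[Proof of Theorem~\ref{theo:lower}]
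Assign distinct primes $p_\alpha=2^{O(k)}$ to the symbols. For each $\alpha$, introduce variables $x_\alpha,t_\alpha\ge0$ and the constraints
\[
(t_\alpha,x_\alpha,\dots,x_\alpha)\in\SOC{p_\alpha+1},\qquad (p_\alpha x_\alpha,t_\alpha,\dots,t_\alpha)\in\SOC{p_\alpha+1}.
\]
Together they say that $t_\alpha=\sqrt{p_\alpha}\,x_\alpha$. For each $\xi$, require a nonnegative unit flow from source to sink in $\mathcal N_\xi$, where each arc labelled $\alpha$ has capacity $x_\alpha$. Add one more nonnegative variable and set it equal to zero.

With slack variables, these constraints become rational linear equations over a product $K$ of Lorentz cones. If the equations are inconsistent, then \eqref{eq:system} is unsolvable, by the next paragraph. Otherwise we obtain a problem $(K,L,c)$, in time $2^{O(k)}$.

Suppose \eqref{eq:system} is solvable. Set $x_\alpha=1$ on a connecting set of $k$ symbols and $x_\alpha=0$ elsewhere, and send each flow along a single path. This feasible point lies in a field generated by $k$ square roots. The field has degree $2^k$, and by (A2) and (A3) the point has an explicit encoding of length $2^{O(k)}$. The variable that was set to zero gives a unit vector in $\hK\cap\Lambda^\perp$, which completes a certificate of weak feasibility. So $S\le2^{c_1k}$ for both tasks, with an absolute constant $c_1$.

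Suppose \eqref{eq:system} is unsolvable, and consider a feasible point with entries in a field $E$. The set $Z=\{\alpha\mid x_\alpha>0\}$ is connecting, so $|Z|>\nu$ by Lemma~\ref{lemma:gap}. For each $\alpha\in Z$, the field contains $t_\alpha/x_\alpha=\sqrt{p_\alpha}$. Square roots of $|Z|$ distinct primes generate a field of degree $2^{|Z|}$. Hence every explicit feasible point has length more than $2^\nu$. By Proposition~\ref{prop:cert}, so does every explicit positive certificate for $\Lambda$.

Let $\gamma=\gamma_0/(4c_1^2)$, and suppose that one of the tasks can be performed in time $O(S^{\gamma\log S})$. Run that algorithm on $(K,L,c)$ for $2^{\gamma_0\nu/2}$ steps. If \eqref{eq:system} is solvable, it outputs a feasible point or a positive certificate for $\Lambda$ within $O(2^{\gamma c_1^2k^2})=O(2^{\gamma_0\nu/4})$ steps. If \eqref{eq:system} is unsolvable, it does not have time to write one. For large $\nu$ this decides \eqref{eq:system} in time $O(2^{\gamma_0\nu})$, contradicting ETH.
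\end{proof}

A Lorentz constraint is a linear matrix inequality in the same variables. So the lower bound for computing an explicit feasible point holds for SDP as well.

\section{Conclusion}\label{sec:conc}
Given a bound on the length of a certificate, the four feasibility statuses of a second order cone problem can be told apart in polynomial time. Writing a certificate down takes time $S^{O(\log S)}$, and under ETH this exponent cannot be improved. These results do not place SOCP feasibility in P, because $S$ may be exponential in the input, and the lower bound concerns the standard encoding by a primitive element.

The upper bounds rely on the nontrivial faces of a Lorentz cone being rays. In an SDP, a face defined over a small field can lie inside a larger face defined only over a large one, and approximating the latter need not reveal the former. We do not know whether Theorems~\ref{theo:status} and~\ref{theo:search} extend to SDP when the field is unknown.

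\end{document}
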